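# Zero-Crossing Reset Control Does Not Enlarge the Robust $L_2$ Stability Margin of SISO Plants with Time-Invariant Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Describing functions suggest that reset controllers escape Bode's gain–phase relation, and can therefore tolerate more plant uncertainty than linear controllers. This paper proves that they cannot, in the following setting. A strictly proper rational SISO plant is subject to two weighted linear time-invariant perturbations in $H^\infty$, with a mild condition on the weights. The controller may have any order. It has a diagonal reset matrix, is triggered by a linearly filtered error, and cancels no zero of the nominal plant. If such a controller gives a finite $L_2$ gain for every perturbation, rational or not, then a linear controller does so too. No Lyapunov certificate, convergence property or stability of the base linear system is assumed. It follows that the Nyquist Stability Vector test, which is only sufficient for a given loop, loses nothing in robust design. An example gives a family of plants that the describing function of a Clegg integrator declares stabilized, but that no reset controller of this class stabilizes.

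## I. INTRODUCTION

A precision motion system needs a large loop gain below the cross-over frequency, a small gain above it, and an adequate stability margin in between. Bode's gain–phase relation limits how well a linear controller can provide all three. Reset control has been regarded as a way around this limit since Clegg [1] found that resetting an integrator removes about $52^\circ$ of lag from its describing function without changing its slope. This idea underlies the Generalized First Order Reset Element (GFORE), the "Constant in gain Lead in phase" compensator, and designs aimed at the waterbed effect [2]–[4]. Some linear limitations, such as those on overshoot, can provably be overcome by reset [5].

The stability of these designs is usually established with the $H_\beta$ condition [6]. Dastjerdi, Astolfi and HosseinNia [7] turned this condition into a test on the angle of the Nyquist Stability Vector (NSV), which requires only the frequency response of the plant. The test has since been extended to further elements and architectures [8], [9]. However, it is only sufficient, and a measured frequency response is only known up to an error band. When no design passes the test for all plants in the band, one cannot tell whether the test is too conservative or the task is impossible. The underlying question is which bands of plants can be stabilized by reset control at all.

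Several classical results limit the benefit of nonlinear or time-varying control. They concern the optimal $L_2$ gain for a known plant [10], time-varying control under unstructured uncertainty [11], and nonlinear feedback when the perturbation may itself be time-varying or nonlinear [12], [13]. To the best of my knowledge, none of them covers a discontinuous controller facing stable *time-invariant* perturbations. This case is delicate for two reasons. First, a nonlinear controller can learn a fixed plant, and for some uncertainty sets it provably outperforms every linear controller [14], [15]. Second, reset loops need not depend continuously on their inputs and can have chaotic reset sequences [16], so they cannot simply be linearized.

This paper answers the question for the standard two-weight uncertainty model and finite-gain $L_2$ stability, under the assumptions of Section II. A reset controller that stabilizes all the plants exists if and only if a linear one does, and if and only if some GFORE design passes the NSV test on all of them. The proof constructs the linear controller from the response of the reset loop to a worst-case Gaussian disturbance. It borrows two ideas from system identification: the best linear approximation under Gaussian excitation is causal [18], and multisines with many independent phases reproduce it [19].

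Section II states the problem. Section III contains the main theorem, its proof, and a gain–phase inequality for reset control. Section IV gives an example, and Section V concludes.

## II. PROBLEM FORMULATION

Let $\mathbb C_+$ be the open right half-plane. All transfer functions are real, and $RH^\infty$ denotes the rational elements of $H^\infty(\mathbb C_+)$. The symbol $\|\cdot\|$ is the $L_2$ norm on the time interval under consideration. Standard facts about Hardy spaces are taken from [20].

The nominal plant $G_0\neq0$ is rational and strictly proper, with minimal realization
$$\dot\zeta=A_p\zeta+B_pq,\qquad y=C_p\zeta .$$
It may be unstable and non-minimum phase. Given weights $W_1,W_2\in RH^\infty$, the uncertain plant is
$$G_\Delta=G_0\,\frac{1+W_2\Delta_2}{1+W_1\Delta_1},\qquad \Delta\in\mathcal B=\{(\Delta_1,\Delta_2):\ \Delta_i\in H^\infty,\ \|\Delta_i\|_\infty\le1\}.\tag{1}$$
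Write $w_i(\omega)=|W_i(j\omega)|$. One of the weights may be zero.

**Assumption 1.** One has $w_1+w_2>0$ on $[0,\infty]$. Moreover, $w_2<1$ at the imaginary poles of $G_0$, and $w_1<1$ at its imaginary zeros and at $\omega=\infty$.

The second part excludes pole–zero cancellations on the imaginary axis and at infinity.

With zero reference and $e=-y$, the reset controller is
$$\begin{cases}\dot x_c=A_cx_c+B_ce,&\sigma\ne0,\\ x_c(t^+)=A_\rho x_c(t),&\sigma=0,\\ u=C_cx_c+D_ce,\quad \sigma=C_\sigma x_c+D_\sigma e.\end{cases}\tag{2}$$
For $x=(\zeta,x_c)$, the series connection of plant and controller is
$$\dot x=Ax+Bq,\qquad x(t^+)=Rx(t)\ \text{ if }\sigma=0,\qquad \sigma=\bar C_\sigma x,\quad u=\bar C_ux,\tag{3}$$
where
$$A=\begin{bmatrix}A_p&0\\-B_cC_p&A_c\end{bmatrix},\quad B=\begin{bmatrix}B_p\\0\end{bmatrix},\quad R=\begin{bmatrix}I&0\\0&A_\rho\end{bmatrix}.$$

**Definition 1.** The controller (2) is *admissible* if the following conditions hold.

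1. $A_\rho=\operatorname{diag}(\gamma_i)$ with $-1<\gamma_i\le1$.
2. $(C_\sigma,D_\sigma)\neq0$ and $C_\sigma A_c^k(I-A_\rho)=0$ for all $k\ge0$.
3. The pair $(A,B)$ is controllable.

Condition 2 says that the trigger is a linear filter of the error. Thus $\sigma$ in (3) is determined by $x(0)$ and $q$, regardless of the resets. Condition 3 holds if $(A_c,B_c)$ is controllable and no eigenvalue of $A_c$ is a zero of $G_0$. The class contains reset elements of any order, with full or partial reset, combined with linear pre-filters, post-filters, parallel branches and shaping filters.

A *run* is a solution of (3) on an interval $[0,\tau]$ such that $q$ is piecewise continuous and $\sigma$ has finitely many zeros, all in $(0,\tau)$. At each zero, $\sigma$ must change sign and the state is reset once. Runs can be concatenated and multiplied by positive constants. The disturbance that produces a given run in the loop with $G_\Delta$ is
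$$d=(1+W_1\Delta_1)q-(1+W_2\Delta_2)u,\tag{4}$$
where the filters start from rest.

**Definition 2.** The loop with $G_\Delta$ is *stable*, with gain $\Gamma$, if every run satisfies
$$\|q\|+\|x\|\le\Gamma\,(|x(0)|+\|d\|).\tag{5}$$

**Remark 1.** This requirement is weak. It involves no measurement noise, no incremental bound, and no solution with grazing or accumulating resets. For $\Delta=0$ it follows from the $H_\beta$ condition.

The goal is to determine when an admissible controller stabilizes the whole family (1).

## III. FREQUENCY-DOMAIN ROBUST STABILITY ANALYSIS

Consider the GFORE $\dot x_r=\omega_r(e-x_r)$, with $x_r(t^+)=\gamma x_r(t)$ when $e=0$, followed by a linear controller $C_L$. Put $C_R=\omega_r/(s+\omega_r)$ and $L=C_RC_LG_\Delta$. Up to a positive factor, the NSV of [7] is
$$\vec{\mathcal N}(\omega)=\Big[\Re\frac{L}{1+L}\quad \Re\frac{C_R}{1+L}\Big]^T_{s=j\omega}.$$
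The loop is of *Type I* if, for almost all $\omega$, the angle of $\vec{\mathcal N}$ lies in a compact subinterval of $(-\pi/2,\pi)$ of length less than $\pi$.

For a linear controller $K$, let $S=1/(1+G_0K)$ and $T=1-S$. Define
$$J(\omega,z)=w_1(\omega)|1-z|+w_2(\omega)|z|.$$

**Theorem 1.** Under Assumption 1 the following statements are equivalent.

1. Some admissible reset controller makes the loop stable for every $\Delta\in\mathcal B$. The gain may depend on $\Delta$.
2. Some admissible reset controller makes the loop stable for every rational $\Delta\in\mathcal B$, with one common gain.
3. Some proper rational $K$ internally stabilizes $G_0$ and satisfies
$$\sup_\omega\big(w_1|S|+w_2|T|\big)<1.\tag{6}$$
4. There are $\omega_r>0$ and a proper rational $C_L$ such that, for every $\gamma\in(-1,1)$, the GFORE followed by $C_L$ is admissible and has the following properties. For every $\Delta\in\mathcal B$ the base linear loop is stable, the loop is of Type I, and the reset loop is stable with a gain independent of $\Delta$.

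Condition (6) is the classical loop-shaping specification [17]. The proof uses the following approximation lemma, in which $J$ may be more general than above.

**Lemma 1.** Let $J(\omega,z)$ be continuous on $(\mathbb R\cup\{\infty\})\times\mathbb C$ and convex in $z$, with $J(-\omega,\bar z)=J(\omega,z)$. Let $f\in H^\infty$ satisfy $J(\omega,f(j\omega))\le\kappa$ almost everywhere. Take finitely many distinct $\omega_k\in[0,\infty]$ and values $z_k$ with $J(\omega_k,z_k)\le\kappa$, where $z_k$ is real if $\omega_k\in\{0,\infty\}$. Then there are $f_\nu\in RH^\infty$, converging to $f$ locally uniformly in $\mathbb C_+$, such that
$$f_\nu(j\omega_k)=z_k,\qquad \limsup_\nu\ \sup_\omega J(\omega,f_\nu(j\omega))\le\kappa.$$

*Proof.* Map $\mathbb C_+$ onto the unit disc and dilate $f$. The new boundary values are Poisson averages of the old ones. By convexity and continuity of $J$, we may therefore assume that $f$ is continuous up to the boundary, at the cost of an arbitrarily small increase of $\kappa$.

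Let
$$b(s)=\frac{s^2+\omega_1^2}{s^2+s+\omega_1^2},\qquad\text{or}\qquad b(s)=\frac1{s+1}\ \text{ if }\omega_1=\infty.\tag{7}$$
Then $\Re(1/b)\ge1$ in $\mathbb C_+$, and $b$ vanishes in the closed half-plane only at $\pm j\omega_1$. Choose $g\in RH^\infty$ equal to $z_1-f(j\omega_1)$ at $j\omega_1$ and to zero at the other points $j\omega_k$. The function $f+(1-b^\alpha)g$ takes the value $z_1$ at $j\omega_1$.

As $\alpha\downarrow0$, this function tends to $f$ uniformly outside any neighbourhood of $\pm j\omega_1$. The values of $1-b^\alpha$ are within $\alpha\pi/2$ of $[0,1]$. Hence, near $j\omega_1$, the function stays close to the segment from $f(j\omega_1)$ to $z_1$, on which $J(\omega_1,\cdot)\le\kappa$.

Repeat this for each point. Finally, approximate uniformly by an element of $RH^\infty$, and restore the values $z_k$ by a small rational correction. ∎

*Proof of Theorem 1.* Statement 4 implies Statements 1 and 2. Steps 1–7 show that either of these implies Statement 3, and Step 8 closes the cycle.

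- Step 1: Stability yields an inequality between the harmonics of any periodic run.
- Step 2: An auxiliary input is introduced to account for non-minimum phase zeros.
- Step 3: Runs are built that follow a given input causally and then return to a fixed state.
- Step 4: Driving these runs by a Gaussian process defines a causal transfer function.
- Step 5: Multisines transfer the inequality of Step 1 to this function.
- Step 6: A worst-case spectrum makes the inequality hold at almost every frequency.
- Step 7: A rational controller is extracted.
- Step 8: Statement 3 is shown to imply Statement 4.

In Steps 1–7, the symbol $\lesssim$ hides a constant that depends only on the plant, the weights and the reset controller.

**Step 1.** With the topology of locally uniform convergence, $\mathcal B$ is a compact metric space. Let $\mathcal B_n$ be the set of $\Delta$ for which (5) holds with gain $n$. If $\Delta^\nu\to\Delta$, then $d^\nu\to d$ in $L_2[0,\tau]$ for each fixed run. This follows from Parseval's identity on $\Re s=1$ and dominated convergence. Hence $\mathcal B_n$ is closed.

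Lemma 1 with $J=|z|$, followed by normalization, shows that the rational elements are dense in $\mathcal B$. Thus Statement 2 gives $\mathcal B_n=\mathcal B$ for some $n$. Under Statement 1, Baire's theorem applies. In both cases,
$$\text{the loop is stable for }\Delta=0,\text{ and some }\mathcal B_n\text{ has an interior point.}\tag{8}$$
Only (8) is used from now on.

Consider a periodic run and put $p=q-u$. Denote the Fourier coefficients at the harmonic frequencies $\nu$ by $\hat p(\nu),\hat q(\nu),\hat u(\nu)$. We claim that there is $\Gamma\ge1$, independent of the run, such that
$$\sum_\nu|\hat p|^2\le\Gamma^2\sum_\nu\big(|\hat p|-w_1|\hat q|-w_2|\hat u|\big)_+^2.\tag{9}$$

For rational $\Delta$, the steady-state part of (4) has coefficients
$$\hat d=\hat p+W_1\Delta_1\hat q-W_2\Delta_2\hat u.$$
The smallest value of $|\hat d|$ over $|\Delta_i(j\nu)|\le1$ is the positive part appearing in (9). Apply Lemma 1 to the interior point in (8). This gives rational elements of $\mathcal B_n$ that approach the minimizing values at all harmonics with $|\nu|\le\Omega$. The other harmonics contribute an amount that tends to zero as $\Omega\to\infty$, uniformly in $\Delta$.

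Now apply (5) over many periods, so that the initial state and the transients become negligible. Since $|p|\lesssim|q|+|x|$, this proves (9).

**Step 2.** Let $Z(s)=\prod_i(s-z_i)/(s+\bar z_i)$, where the $z_i$ are the zeros of $G_0$ in $\mathbb C_+$, counted with multiplicity. Then $|Z(j\omega)|=1$. By observability there is a vector $B_p'$ with $C_p(sI-A_p)^{-1}B_p'=G_0/Z$. Define
$$\Theta(s)=(sI-A_p)^{-1}\big(B_p/Z(s)-B_p'\big),$$
so that $C_p\Theta=0$. All poles of $\Theta$ are among the $z_i$. Indeed, at any other pole the leading Laurent coefficient would be an eigenvector of $A_p$ in $\ker C_p$.

An *extended run* is defined like a run, but with a second piecewise continuous input $v$:
$$\dot\zeta=A_p\zeta+B_pq+B_p'v.\tag{10}$$
Extend $v$ to the whole line, by zero or periodically. Let $\theta=\Theta v$ and $Z^{-1}v$ be the outputs of the corresponding bounded anticausal filters. Since $C_p\theta=0$, replacing
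$$\zeta\ \text{by}\ \zeta+\theta,\qquad q\ \text{by}\ \tilde q=q+Z^{-1}v\tag{11}$$
turns the extended run into a run with the same $x_c$, $\sigma$ and $u$. A periodic extended run becomes a periodic run.

For the extension by zero, $\|\theta\|+|\theta(0)|+\|Z^{-1}v\|\lesssim\|v\|$. Stability at $\Delta=0$ therefore gives, for every extended run,
$$\|q\|+\|x\|\lesssim|x(0)|+\|q-u\|+\|v\|.\tag{12}$$

**Step 3.** Let $\bar x(t)=\int_0^te^{As}B\,ds$ and $\psi=\bar C_\sigma\bar x$. By controllability the analytic function $\psi$ is not identically zero. Fix $\tau_0\in(0,1]$ such that $\psi\ne0$ on $(0,\tau_0]$.

*(a) Constant inputs.* Fix $x(0)$ with $\sigma(0)\ne0$, a constant $v$, and a duration at most $\tau_0$. Then all but countably many constants $q$ produce an extended run.

Indeed, $\sigma=\sigma_0+q\psi$, with $\sigma_0$ analytic and independent of $q$ and of the resets. A multiple zero of $\sigma$ can occur only if $q$ is a critical value of $-\sigma_0/\psi$. A zero at the final time excludes one further value.

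*(b) Tracking.* Fix $x(0)$ with $\sigma(0)\ne0$, a constant $v$, and any duration $\tau$. Then there are extended runs with $\|q-u\|$ arbitrarily small.

To see this, divide $[0,\tau]$ into steps of length $\eta\le\tau_0$. On each step use a constant $q$ from (a) that is within $\eta$ of the value of $u$ at the start of the step. Resets do not increase $|x|$, so Gronwall's inequality bounds $x$ and $\dot x$ independently of $\eta$.

If $|\gamma_i|<1$, a reset changes the corresponding component $x_i$ by at most $2|x_i|$, and lowers its modulus by $(1-|\gamma_i|)|x_i|$. The jumps of $x_i$ therefore sum to at most
$$\frac{2}{1-|\gamma_i|}\Big(|x_i(0)|+\int_0^\tau|\dot x_i|\,dt\Big).$$
Thus the total variation of $u$ is bounded by some $V$ independent of $\eta$, and $\|q-u\|\le V\sqrt\eta+\eta\sqrt\tau$.

*(c) Erasing the state.* There is a state $x^*$, with $\bar C_\sigma x^*\neq0$, that has the following property. Whenever $\sigma(0)\ne0$ and $|x(0)|\le c$, some run of duration $\tau_0$ ends at $cx^*$ and satisfies $\|q\|+\|x\|\lesssim c$.

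Suppose first that $|x(0)|\le\eta$. On $[0,\tau_0/2]$ use a constant $q$ from (a) with $|q-1|\le\eta$. Then $\sigma=\psi+O(\eta)$. Hence all resets occur in an initial interval whose length tends to zero with $\eta$, and on this interval $x$ tends to zero. It follows that $x(\tau_0/2)\to\bar x(\tau_0/2)$ uniformly as $\eta\to0$.

On $[\tau_0/2,\tau_0]$ use $q=1$ plus the minimum-energy correction that steers the linear system to $\bar x(\tau_0)$. For small $\eta$ the trigger does not vanish on this interval. Fix such an $\eta$, set $x^*=\bar x(\tau_0)/\eta$, and multiply the run by $c/\eta$.

*(d) Blocks.* Fix $\Lambda\ge1$ and put $\varepsilon=1/\Lambda$. Consider the spectral densities
$$\Phi=\Phi_0+\lambda,\qquad \Phi_0(\omega)=\frac1{\pi(1+\omega^2)},\qquad 0\le\lambda\le\Lambda\mathbf 1_{[-\Lambda,\Lambda]},\tag{13}$$
with $\lambda$ even and measurable. Their power $\Pi=\int\Phi\,d\omega$ lies in $[1,1+2\Lambda^2]$. Let $\xi$ be the centred stationary Gaussian process with covariance $\int e^{j\omega t}\Phi\,d\omega$.

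These covariances are uniformly bounded and equicontinuous. We can therefore choose $h>0$ and a step function $Q$ with finitely many steps such that, for all $\Phi$ in (13),
$$E\,|\xi(t)-Q(\xi(0))|^2\le\varepsilon^2/2,\qquad 0\le t\le h.$$
For a large integer $m$, put
$$t_i=ih,\qquad \ell=mh,\qquad P=\ell+\sqrt\ell+2,\qquad c=\ell^{1/3}.$$
To every word $(a_0,\dots,a_{m-1})$ of values of $Q$ we assign an extended run on $[0,P]$, called a *block*, with the following properties.

- The block starts and ends at $cx^*$.
- One has $v=a_i$ on $[t_i,t_{i+1})$, and $v=0$ on $[\ell,P]$.
- On $[0,t_{i+1})$ the block depends only on $a_0,\dots,a_i$.
- One has $\|q-u\|^2\le\varepsilon^2P$.

On each interval $[t_i,t_{i+1}]$ apply (b) with error at most $m^{-1/2}$, making one choice for each prefix of the word. Continue with $v=0$ for a time $\sqrt\ell$, with error at most $1$. By (12), $\|x\|^2=O(\ell)$, where the constant does not depend on $m$ or on the word. Hence there is a time in $(\ell,\ell+\sqrt\ell)$ at which $\sigma\ne0$ and $|x|=O(\ell^{1/4})$.

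Cut the run at that time and continue by (b), with $v=0$ and error at most $1$, until $P-\tau_0$. On this last piece, whose length is at least $1$, (12) gives $\|q\|+\|x\|=O(\ell^{1/4})$. Since resets do not increase $|x|$,
$$|x(P-\tau_0)|\le|x(s)|+\int_s^{P-\tau_0}|Ax+Bq|\,dt.$$
Averaging over $s$ in the last unit interval shows that $|x(P-\tau_0)|=O(\ell^{1/4})$, which is at most $c$ for large $m$. Finish the block with (c). In total $\|q-u\|^2=O(\ell^{2/3})$, which is at most $\varepsilon^2P$ for large $m$.

Fix $m$ so large that also $c^2\le P$ and $(P-\ell)(1+2\Lambda^2)\le\varepsilon^2P/2$. The blocks depend on $\Lambda$ but not on $\Phi$.

**Step 4.** Fix $\Phi$ as in (13). The vector $X=(\xi(t_0),\dots,\xi(t_{m-1}))$ has a positive definite covariance $\Sigma$. Use the block of the random word $(Q(X_i))_i$. The choices in Step 3 give
$$\frac1P\,E\|v-\xi\|^2\le\varepsilon^2.\tag{14}$$

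Let $f$ be any scalar signal of the block. Project $f(t)$ orthogonally onto the closed linear span of the process $\xi$. The result is
$$\sum_ig_i^f(t)X_i,\qquad g^f(t)=\Sigma^{-1}E[Xf(t)],\qquad g_i^f(t)=0\ \text{ for }t<t_i.$$
The reason is that $f(t)$ depends only on the samples taken up to time $t$, and Gaussian regression residuals are independent of the regressors. Define
$$\mathcal Mf(s)=\frac1P\sum_i\int_0^Pg_i^f(t)\,e^{-s(t-t_i)}\,dt.$$
This is the Laplace transform of a bounded function supported in $[0,P]$. In particular, it is entire and belongs to $H^2$.

The map $\xi(t)\mapsto e^{j\omega t}$ is an isometry into $L_2(\Phi\,d\omega)$. Moreover, $\mathcal Mf(j\omega)$ is the time average of $e^{-j\omega t}$ times the image of the projection of $f(t)$. Projections do not increase norms, so
$$\int|\mathcal Mf|^2\Phi\,d\omega\le\frac1PE\|f\|^2,\qquad\int|\mathcal Mv-1|^2\Phi\,d\omega\le\varepsilon^2.\tag{15}$$

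Set
$$T_\Phi=-Z\,\mathcal Mu,\qquad S_\Phi=Z\,\mathcal Mq+\mathcal Mv.$$
By construction, $T_\Phi$ vanishes at the zeros of $G_0$ in $\mathbb C_+$. Since $\zeta(0)$ and $\zeta(P)$ are deterministic, $g^\zeta(0)=g^\zeta(P)=0$. Integrating (10) by parts then gives
$$C_p\,\mathcal M\zeta=(G_0/Z)\,S_\Phi.$$
The left side is entire, so $S_\Phi$ vanishes at the poles of $G_0$ in $\mathbb C_+$. Both vanishing statements include multiplicities.

Finally, $S_\Phi+T_\Phi-1=Z\mathcal M(q-u)+\mathcal Mv-1$. Hence (12), (14) and (15) yield
$$\int|S_\Phi+T_\Phi-1|^2\Phi\,d\omega\le4\varepsilon^2,\qquad\int|T_\Phi|^2\Phi\,d\omega\lesssim\Pi.\tag{16}$$
There are finitely many blocks. Thus $T_\Phi$ depends on $\Phi$ only through $\Sigma$, and it does so continuously, uniformly in $\omega$.

**Step 5.** We claim that
$$\sqrt\Pi\le\Gamma\Big(\int\big(1-J(\omega,T_\Phi(j\omega))\big)_+^2\,\Phi\,d\omega\Big)^{1/2}+C\varepsilon,\tag{17}$$
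where $C$ is independent of $\Lambda$ and $\Phi$.

Consider the multisines
$$\xi_n(t)=a\sum_{k=1}^n\cos\omega_kt,\qquad na^2=2\Pi.$$
Choose the frequencies $\omega_k>0$ so that:

- the measures $\frac{a^2}4\sum_k(\delta_{\omega_k}+\delta_{-\omega_k})$ converge weakly to $\Phi\,d\omega$ as $n\to\infty$;
- the numbers $\omega_kP/2\pi$ are fractions whose reduced denominators are distinct odd primes $r_k$.

This is possible because fractions with a large prime denominator form an arbitrarily fine grid.

On each interval $[lP,(l+1)P]$, use the block selected by the quantized samples of $\xi_n$ in that interval. All blocks have the same end points, so their concatenation is an extended run with period $P\prod_kr_k$.

Take $l$ uniformly distributed over one period. By the Chinese remainder theorem the phases $\vartheta_k=\omega_klP$ are independent, and $Ee^{j\vartheta_k}=Ee^{2j\vartheta_k}=0$. Let $X^n$ be the vector of samples in block $l$. By the central limit theorem, $(X^n,\xi_n(lP+t))$ converges in law to $(X,\xi(t))$. The signal $v$ is a bounded and almost everywhere continuous function of the samples, and $E\xi_n(lP+t)^2=\Pi$. Therefore (14) implies that the root mean square (rms) value of $v-\xi_n$ is at most $\varepsilon+o(1)$.

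Next we show that
$$\sum_{k=1}^n\Big|\hat u(\omega_k)-\frac a2\,\mathcal Mu(j\omega_k)\Big|^2\to0.\tag{18}$$
Here
$$\hat u(\omega_k)=\frac1P\int_0^PE\big[e^{-j\vartheta_k}u(lP+t)\big]e^{-j\omega_kt}\,dt.$$
The output of a block is a finite sum of terms, each of which is a bounded function of $t$ times the indicator of a quantizer cell. It therefore suffices to prove, for each such indicator $\varphi$, that
$$\sum_k\Big|E\big[e^{-j\vartheta_k}\varphi(X^n)\big]-\frac a2\sum_ib_i(\varphi)e^{j\omega_kt_i}\Big|^2\to0,\qquad b(\varphi)=\Sigma^{-1}E[X\varphi(X)].\tag{19}$$

Suppose first that $\varphi$ is smooth and compactly supported. Expand $\varphi(X^n)$ in the contribution of the $k$th tone, which is of size $O(a)$ and independent of the other tones. Uniformly in $k$, this gives
$$E\big[e^{-j\vartheta_k}\varphi(X^n)\big]=\frac a2\sum_iE[\partial_i\varphi(X^n)]\,e^{j\omega_kt_i}+O(a^2).$$
Gaussian integration by parts gives $E\nabla\varphi(X^n)\to E\nabla\varphi(X)=b(\varphi)$. Since $na^2$ is constant, (19) follows.

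For an indicator $\varphi$, choose a smooth compactly supported $\varphi'$ with $E(\varphi-\varphi')^2(X)\le\eta$. The variables $e^{j\vartheta_k}$ are orthonormal, so Bessel's inequality gives
$$\sum_k\big|E[e^{-j\vartheta_k}(\varphi-\varphi')(X^n)]\big|^2\le E(\varphi-\varphi')^2(X^n)\le\eta+o(1).$$
Also $b(\varphi-\varphi')=O(\sqrt\eta)$. Letting $\eta\to0$ proves (19), and hence (18).

Now apply (9) to the periodic run given by (11), with $p=\tilde q-u$. We have
$$Zp=Z(q-u)+v=\xi_n+\mu,$$
where $\mu$ has rms value at most $2\varepsilon+o(1)$. Since $|Z(j\omega)|=1$, the square root of the left side of (9) is at least $\sqrt\Pi-2\varepsilon-o(1)$.

At a harmonic other than $\pm\omega_k$, the positive part in (9) is at most $|\hat\mu|$. At $\pm\omega_k$, (18) gives
$$Z\hat p=\frac a2+\hat\mu,\qquad Z\hat u=-\frac a2T_\Phi+\chi_k,\qquad Z\hat{\tilde q}=\frac a2(1-T_\Phi)+\hat\mu+\chi_k,$$
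with $\sum_k|\chi_k|^2\to0$. The positive part there exceeds $\frac a2(1-J(\omega_k,T_\Phi))_+$ by at most a constant times $|\hat\mu|+|\chi_k|$. The function $(1-J(\omega,T_\Phi(j\omega)))_+^2$ is bounded and continuous. Minkowski's inequality and the limit $n\to\infty$ now give (17).

**Step 6.** Put $\delta=1/(4\Gamma)$. Choose a continuous function $F:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1-2\delta]$ and $1$ on $[1-\delta,\infty)$.

The matrices $\Sigma$ generated by (13) form a compact convex set of positive definite matrices. Given such a $\Sigma$, take its function $T_\Phi$ and form
$$\lambda(\omega)=\Lambda\,\mathbf 1_{[-\Lambda,\Lambda]}(\omega)\,F\big(J(\omega,T_\Phi(j\omega))\big).\tag{20}$$
Map $\Sigma$ to the sample covariance of $\Phi_0+\lambda$. This map is continuous, so Brouwer's theorem gives a fixed point. Hence there is a density $\Phi=\Phi_0+\lambda$ that satisfies (20) with its own $T_\Phi$. Denote its two transfer functions by $T_\Lambda$ and $S_\Lambda$.

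Wherever $\lambda>0$ one has $(1-J)_+\le2\delta$. The integral in (17) is therefore at most $1+4\delta^2\Pi$, and
$$\sqrt\Pi\le\Gamma+\tfrac12\sqrt\Pi+C.$$
Thus $\Pi$ is bounded independently of $\Lambda$. On the set
$$E_\Lambda=\{|\omega|\le\Lambda:\ J(\omega,T_\Lambda(j\omega))>1-\delta\}$$
one has $\lambda=\Lambda$. Its measure is consequently at most $\Pi/\Lambda$, which tends to zero.

By (16), the functions $T_\Lambda/(1+s)$ are bounded in $H^2$, and $(S_\Lambda+T_\Lambda-1)/(1+s)\to0$ in $H^2$. Along a sequence $\Lambda\to\infty$, let $T_\Lambda/(1+s)$ converge weakly to $T/(1+s)$. Weak convergence in $H^2$ implies locally uniform convergence in $\mathbb C_+$. Hence $T$ vanishes at the zeros of $G_0$ in $\mathbb C_+$, and $1-T$ vanishes at its poles there, with multiplicities.

Let $I\subset\mathbb R$ be bounded and measurable. For large $\Lambda$, the Cauchy–Schwarz inequality gives
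$$\int_IJ(\omega,T_\Lambda)\,d\omega\le(1-\delta)|I|+|E_\Lambda|^{1/2}\,\|J(\cdot,T_\Lambda)\|_{L_2(I)}.$$
The last term tends to zero. The left side is a convex continuous functional on $L_2(I)$, and is therefore weakly lower semicontinuous. Since $I$ is arbitrary,
$$J(\omega,T(j\omega))\le1-\delta\quad\text{almost everywhere.}$$
By Assumption 1 the boundary values of $T$ are bounded. Together with $T/(1+s)\in H^2$, this gives $T\in H^\infty$.

**Step 7.** Let $T_0$ be the complementary sensitivity of any proper rational controller that stabilizes $G_0$. Apply Lemma 1 to $T$, prescribing the value $1$ at the imaginary poles of $G_0$, and the value $0$ at its imaginary zeros and at infinity. Assumption 1 allows this with some $\kappa<1$.

The approximants satisfy the interpolation conditions in $\mathbb C_+$ up to errors that tend to zero. Remove these errors by small rational corrections that vanish at the boundary points just listed. We obtain $f\in RH^\infty$ with $\sup_\omega J(\omega,f(j\omega))<1$. The difference $f-T_0$ vanishes at these boundary points and, with multiplicities, at the poles and zeros of $G_0$ in $\mathbb C_+$.

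For each boundary point take $b$ as in (7) and put $b_\eta=1/(1+\eta(1/b-1))$. This is an element of $RH^\infty$, bounded by $1$, that vanishes at that point. Away from its zeros it tends uniformly to $1$ as $\eta\downarrow0$. For an integer $k$ larger than the order of $G_0$, the function
$$T'=T_0+(f-T_0)\prod b_\eta^{\,k}$$
therefore tends to $f$ uniformly. It also satisfies $T'/G_0\in RH^\infty$ and $G_0(1-T')\in RH^\infty$. For small $\eta$, the controller $K=T'/(G_0(1-T'))$ is proper, internally stabilizes $G_0$, and satisfies (6).

**Step 8.** Let $K$ satisfy Statement 3. After a small shift of its poles we may assume that none of them is a zero of $G_0$. Take $C_L=K$, with minimal state $x_K$. For large $\omega_r$ the resulting reset controller is admissible. In this step the constants hidden by $\lesssim$ do not depend on $\omega_r$, $\gamma$ or $\Delta$.

Put $\tilde e=x_r-e$. Between resets $\dot{\tilde e}=-\omega_r\tilde e-\dot e$, and at a reset $\tilde e$ is multiplied by $\gamma$. Hence, for $|\gamma|\le1$,
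$$\|\tilde e\|\le|\tilde e(0)|/\sqrt{\omega_r}+\|\dot e\|/\omega_r.\tag{21}$$
The rest of the system is the linear loop with controller $K$, perturbed by $\tilde e$. With $p=q-u$, we have $q=Sp+q_1$ and $u=-Tp+u_1$, where $\|q_1\|+\|u_1\|\lesssim|x(0)|+\|\tilde e\|$. Equation (4) becomes
$$(1+W_1\Delta_1S+W_2\Delta_2T)\,p=d-W_1\Delta_1q_1+W_2\Delta_2u_1.$$
By (6), the operator on the left has a uniformly bounded causal inverse. Therefore
$$\|q\|+\|\zeta\|+\|x_K\|+\|\dot e\|\lesssim|x(0)|+\|d\|+\|\tilde e\|.$$
For large $\omega_r$, this estimate and (21) give (5) uniformly in $\Delta$. The case $\gamma=1$ gives stability of the base linear loop.

It remains to examine the NSV. The function
$$T_\Delta=\frac{KG_\Delta}{1+KG_\Delta}=\frac{T(1+W_2\Delta_2)}{1+W_1\Delta_1S+W_2\Delta_2T}$$
satisfies $|T_\Delta(j\omega)|\le M/(1+|\omega|)$, with $M$ independent of $\Delta$. Let $Y=(1-C_R)T_\Delta$, so that $|Y|\le|C_R|M/\omega_r$. Then
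$$\frac{L}{1+L}=\frac{C_RT_\Delta}{1-Y},\qquad\frac{L+C_R}{1+L}=C_R+\frac{C_RY}{1-Y}.$$
On the imaginary axis $\Re C_R=|C_R|^2$. For $\omega_r\ge\max(3M,1)$, the sum of the two components of $\vec{\mathcal N}$ is thus at least $|C_R|^2/2$. The first component has modulus at most $\frac32M|C_R|^2$. The angle of $\vec{\mathcal N}$ consequently lies in a compact subinterval of $(-\pi/4,3\pi/4)$, and the loop is of Type I. ∎

**Remark 2.** The substance of Theorem 1 is that Statements 1 and 2 imply Statement 3. The controller $K$ is not the base linear controller, which need not even stabilize $G_0$. In Statement 4 the corner frequency $\omega_r$ is large. That statement does not assert that every robustly stable reset design passes the NSV test. It asserts that requiring the test does not reduce the families (1) that can be stabilized.

**Corollary 1.** Suppose Assumption 1 holds and no stabilizing linear controller satisfies (6). Take any admissible reset controller that stabilizes $G_0$. Then the loop is unstable for a dense $G_\delta$ set of $\Delta\in\mathcal B$, in the topology of Step 1. Moreover, its gain has no finite upper bound over the rational $\Delta\in\mathcal B$.

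*Proof.* Steps 1–7 use only (8). Hence every closed set $\mathcal B_n$ has empty interior. Baire's theorem and the density of the rational elements give the two claims. ∎

Every linear obstruction to (6) therefore applies to reset control. The following one is a form of the gain–phase relation.

**Corollary 2.** Suppose Assumption 1 holds and an admissible reset controller stabilizes every plant in (1). Then, for $0<\alpha<\beta$ with $W_1(\alpha)W_2(\beta)\neq0$,
$$1-\frac1{|W_1(\alpha)|}-\frac1{|W_2(\beta)|}\le\frac2\pi\int_0^\infty\frac{(\beta^2-\alpha^2)\,\omega}{(\omega^2+\alpha^2)(\omega^2+\beta^2)}\,\frac{d\omega}{w_1(\omega)+w_2(\omega)}.\tag{22}$$

*Proof.* Take $S$ and $T$ from Statement 3. By the maximum principle, $|S(\alpha)|\le1/|W_1(\alpha)|$ and $|T(\beta)|\le1/|W_2(\beta)|$. The left side of (22) is thus at most $T(\alpha)-T(\beta)$. Cauchy's formula gives
$$T(\alpha)=-\frac2\pi\int_0^\infty\frac{\omega\,\Im T(j\omega)}{\omega^2+\alpha^2}\,d\omega,$$
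and likewise for $\beta$. Finally, (6) gives $|\Im T|=|\Im S|\le\min(|S|,|T|)\le1/(w_1+w_2)$. ∎

## IV. AN ILLUSTRATIVE EXAMPLE

This section shows that Theorem 1 excludes margins that the describing function predicts. Take $G_0=1/s$, $\alpha=0.01$ and
$$W_1=\frac{0.8}{(s+\alpha)^2(s+1)^2},\qquad W_2=\frac{0.8\,s^4}{(s+1)^2(\alpha s+1)^2}.$$
Assumption 1 holds. In the closed right half-plane $|W_1W_2|\le0.16$, and $W_2(0)=0$. Hence no plant of the family has an unstable pole–zero cancellation. With $z=\omega^2$, the weights are bounded by
$$w_1^0=\frac{0.8}{z(1+z)},\qquad w_2^0=\frac{0.8\,z^2}{1+z}.$$

Use a Clegg integrator with gain $\cos\phi$, where $\tan\phi=4/\pi$. The describing function of the loop is $L_{DF}=-e^{j\phi}/\omega^2$. It combines a slope of $-40$ dB per decade with a phase margin of $51.9^\circ$. With $t=z+1/z\ge2$,
$$\frac{w_1+w_2|L_{DF}|}{|1+L_{DF}|}\le\frac{0.8\,t}{\sqrt{(t+2)(t-2\cos\phi)}}\le\frac{0.8}{\sqrt{2-2\cos\phi}}<0.92.$$
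The second inequality holds because $(t+2)(t-2\cos\phi)/t^2$ is concave in $1/t$. The describing function thus satisfies (6), and predicts that every plant in the family is stabilized.

Now evaluate (22) with $\beta=1/\alpha$. Since $W_1(\alpha)=W_2(\beta)>1960$, its left side exceeds $0.998$. For the right side, note that
$$w_1+w_2\ge\frac{z\,(w_1^0+w_2^0)}{(z+\alpha^2)(1+\alpha^2z)},\qquad w_1^0+w_2^0=0.8\,\frac{1-z+z^2}{z}.$$
The right side of (22) is therefore at most
$$\frac2\pi\int_0^\infty\frac{d\omega}{\omega\,(w_1^0+w_2^0)}=\frac1{0.8\,\pi}\int_0^\infty\frac{dz}{1-z+z^2}=\frac5{3\sqrt3}<0.963.$$
Inequality (22) fails. Neither this Clegg integrator nor any other admissible reset controller, of any order, stabilizes the whole family.

## V. CONCLUSION

For the SISO families (1) under Assumption 1, admissible reset controllers have exactly the robust $L_2$ stabilizing power of linear controllers. This power is already attained by designs that pass the NSV test. The phase lead measured with one sinusoid therefore cannot be converted into additional robustness against this uncertainty. Benefits of reset for particular signals, such as step responses, are not affected by the result.

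Two limitations remain. The destabilizing perturbation in Corollary 1 need not be rational: for finite-order plants it is proved that the gains are unbounded, not that one of these plants is itself unstable. Also, the proof does not cover time-regularized resets, triggers that depend directly on reset states, or multivariable plants.
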